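# Sharp Iterated Logarithm Bound for Kernel Estimates of a Hölder Conditional Hazard with Gaussian Functional Data of Lacunary Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

If a conditional hazard is $\gamma$-Hölder with constant $L$ in a functional covariate, kernel smoothing at radius $r$ creates a bias of at most $Lr^\gamma$. We determine how far this bound can be improved at almost every curve, for Gaussian covariates whose covariance eigenvalues satisfy $v_{k+p}\le v_k/2$ for some $p$. With $N(r)=\max\{k:kv_k\ge r^2\}$, the bias is asymptotically at most
$$Lr^\gamma\Big(\tanh\frac{\log\log(1/r)}{2N(r)}\Big)^{\gamma/2}.$$
For each $0<\gamma<1$ we construct one hazard that attains this bound, constant included, as an upper limit at almost every curve. For quasi-associated observations with exponentially decaying covariances, this gives the exact worst-case almost sure error of the kernel estimator, for slowly changing bandwidths at which this bias dominates.

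**Keywords:** kernel method; conditional hazard function; lower bound; iterated logarithm; quasi-associated functional data

**MSC:** 62G05; 62G20; 62R10; 28C20

## 1. Introduction

Kernel methods for functional data estimate a conditional quantity at a curve $s$ by averaging over nearby curves. Small balls in a function space carry very little probability, so the bandwidth must decrease slowly and the bias largely determines the error.

The usual analysis, presented by Ferraty and Vieu [2] and applied to the hazard by Ferraty, Rabhi and Vieu [3], bounds this bias by $O(\theta_K^\gamma)$, where $\theta_K$ is the bandwidth and $\gamma$ is a Hölder exponent. Ferraty, Mas and Vieu [4] obtain a first-order expansion by assuming that averages over spheres are differentiable at radius zero. Belguerna et al. [1] study the conditional hazard under quasi-association. They impose both a Hölder condition, their (H2), and this differentiability, their (H8), and state the covariate bias $O(\theta_K)$.

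Pointwise lower bounds were given by Mas [5], Chagny and Roche [6], and Chowdhury and Chaudhuri [7]. In such bounds the curve is fixed first, and the unfavourable function may be chosen for that curve. They do not determine how large the bias of one function can be at almost every curve.

Almost everywhere convergence of Gaussian ball averages has been studied for integrable functions. It can fail, as shown by Preiss [8] and by Preiss, Riss and Tišer [9]. Tišer [10] proved it in $L^p$, $p>1$, under fast eigenvalue decay, and the recent preprint [11] gives a spectral criterion. Dereich and Lifshits [12] study the mass of a ball with a random centre. We know of no sharp almost everywhere rate for Hölder functions in this setting.

We find that rate for $0<\gamma<1$ and Gaussian covariates with $v_{k+p}\le v_k/2$. For example, if $v_k=e^{-ck}$, the bound $L\theta_K^\gamma$ can be replaced at almost every curve by
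$$(1+o(1))\,L\theta_K^\gamma\Big(\frac{c\log\log(1/\theta_K)}{4\log(1/\theta_K)}\Big)^{\gamma/2},$$
and by no smaller multiple of it. The iterated logarithm comes from the bias, not from the sampling noise. The upper bound also holds for $\gamma=1$. In this example it then improves the term $O(\theta_K)$ of [1], without (H8).

The upper bound rests on a transport inequality that we derive from Costa's theorem on entropy power [13]. The example adapts Shannon's geometric random coding argument [14], in the infinite-constellation form of Poltyrev [15].

Section 2 describes the model. Section 3 proves the theorems from five lemmas, Section 4 gives explicit rates, and Section 5 concludes. The lemmas are proved in Appendices A and B.

## 2. The Model

Let $Z_i=(S_i,T_i)$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. Write $x_k=\langle x,e_k\rangle$, let $\mu$ be the law of $S_1$, and put $\phi_s(r)=\mu\{x:\|x-s\|<r\}$.

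Let $G^x$ and $g^x$ be the conditional distribution function and density of $T_1$ given $S_1=x$. At a fixed time $t$, the hazard $\lambda^s(t)=g^s(t)/(1-G^s(t))$ is estimated as in [1] by
$$\widehat\lambda^s(t)=\frac{\theta_H^{-1}\sum_{i\le n}K_iH_i'}{\sum_{i\le n}K_i(1-H_i)}.$$
Here $K_i=K(\|S_i-s\|/\theta_K)$, $H_i=H((t-T_i)/\theta_H)$ and $H_i'=H'((t-T_i)/\theta_H)$. The estimate is set to zero if its denominator vanishes.

Let $\mu_{s,r}$ be the probability measure proportional to $K(\|x-s\|/r)\,\mu(dx)$. The covariate bias of a function $f$ is
$$B_sf(r)=\int f\,d\mu_{s,r}-f(s).$$
We write $f\in C^\gamma(L)$ if $|f(x)-f(y)|\le L\|x-y\|^\gamma$ for all $x,y\in\mathcal H$.

**Definition 1** ([16]). *Let $\chi_{i,j}$ be the sum of the absolute covariances between all coordinates of $Z_i$ and all coordinates of $Z_j$. The sequence is quasi-associated if*
$$|\mathrm{Cov}(F_1(Z_i,i\in I_1),F_2(Z_j,j\in I_2))|\le \mathrm{Lip}(F_1)\,\mathrm{Lip}(F_2)\sum_{i\in I_1}\sum_{j\in I_2}\chi_{i,j}$$
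*for all disjoint finite sets $I_1,I_2$ and all $\ell^1$-Lipschitz functions of finitely many coordinates.*

By projection and dominated convergence, the inequality extends to bounded functions that are Lipschitz for the sum of the Hilbert norms.

## 3. Main Results

### 3.1. Assumptions

Throughout, $0<\gamma\le1$, and $c,C$ denote positive constants that may change from line to line.

**(A1)** $S_1=\sum_k\sqrt{v_k}\,\xi_ke_k$ with independent standard normal $\xi_k$. The eigenvalues satisfy $v_1\ge v_2\ge\dots>0$ and $v_{k+p}\le v_k/2$ for some $p$ and all $k$.

For small $r$, define
$$N=\max\{k:kv_k\ge r^2\},\qquad \tau=\frac{r^2}N,\qquad \ell=\log\log\frac1r,\qquad \Delta(r)=r\sqrt{\tanh\frac{\ell}{2N}}.$$

**(A2)** $K(u)=(1-u^2)^qK_0(u)$ on $[0,1)$ and $K=0$ elsewhere, where $q\ge0$ is an integer and $K_0$ is positive and Lipschitz on $[0,1]$. The distribution function $H$ has a Lipschitz density supported in $[-1,1]$.

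**(A3)** $G^x(t)<1$ for all $x$, the map $x\mapsto G^x(t)$ is $\gamma$-Hölder, and $x\mapsto\lambda^x(t)$ belongs to $C^\gamma(L)$. The densities $g^x$ are bounded and $\gamma'$-Hölder on $\mathbb R$, uniformly in $x$, for some $\gamma'\in(0,1]$.

**(A4)** $(Z_i)$ is quasi-associated, and $\sum_{j\ge u}\chi_{1,1+j}\le Ce^{-cu}$ for $u\ge1$.

**(A5)** The bandwidths are nonrandom and satisfy
$$\theta_K\to0,\qquad \theta_H^{\gamma'}=o(\Delta(\theta_K)^\gamma),\qquad \frac{\log^3n}{n\theta_H\mathbb EK_1}=o(\Delta(\theta_K)^{2\gamma}).$$

### 3.2. Comments on the Assumptions

Condition (A1) allows a bounded number of eigenvalues in each dyadic interval. It excludes polynomial decay, and hence Brownian motion. Condition (A2) covers kernels that are positive at the boundary and the quartic kernel used in the simulations of [1]. Conditions (A3) and (A4) correspond to (H2) and (H5) there. No joint small ball condition is needed. Condition (A5) makes the other sources of error negligible.

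We record some consequences of (A1). Since $v_N\ge\tau>v_{N+1}$,
$$\frac{\tau}{v_k}\le C2^{-(N-k)/p}\quad(k\le N),\qquad \frac{v_k}{\tau}\le C2^{-(k-N)/p}\quad(k>N).\tag{1}$$
As $r\to0$ we have $N\to\infty$, and
$$N\le C\log(1/r),\qquad \Delta^2\ge c\tau\min(\ell,N)\ge c\tau\log N.\tag{2}$$
By (1), $kv_k<r^2/9$ once $k-N$ exceeds a constant. Thus, uniformly for $r/3\le r'\le r$,
$$0\le N(r')-N(r)\le C,\qquad \Delta(r')/\Delta(r)=r'/r+o(1).\tag{3}$$

The sets
$$\mathcal T_N=\{s:s_k^2\le4v_k\log\max(k,N)\text{ for all }k\}$$
increase with $N$ and have measure at least $1-2/N$. Almost every $s$ therefore belongs to $\mathcal T_N$ for all large $N$. Put $b_k=\tau/(\tau+v_k)$ and $w_k=b_k(1-b_k)$. Then
$$v_kb_k^2=\tau w_k,\qquad w_k\le\min\{\tfrac14,\,C2^{-|k-N|/p}\},\qquad \sum_kb_k^2s_k^2\le C\tau\log N\quad(s\in\mathcal T_N).\tag{4}$$

We write $W_1\le W_2$ for the Wasserstein distances. By Jensen's inequality, the integrals of $f\in C^\gamma(L)$ under two laws differ by at most $LW_1^\gamma$.

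### 3.3. The Upper Bound

**Theorem 1.** *Assume (A1) and (A2), and let $f\in C^\gamma(L)$. For $\mu$-almost every $s$,*
$$\limsup_{r\to0}\frac{|B_sf(r)|}{\Delta(r)^\gamma}\le L,$$
*and*
$$B_sf(r')-B_sf(r)=o(\Delta(r)^\gamma)\quad\text{whenever } r\to0 \text{ and } r'/r\to1.\tag{5}$$

The proof uses three lemmas. Put $m=N-\lfloor\sqrt{\log N}\rfloor$, and let $\zeta$ be a standard Gaussian vector in the span of $e_1,\dots,e_m$. Define
$$Ds=\sum_{k>m}b_ks_ke_k,\qquad Q_uf(s)=\mathbb Ef(s-Ds+\sqrt u\,\zeta).$$

**Lemma 1.** *Uniformly for $s\in\mathcal T_N$, the $W_1$ distance between $\mu_{s,r}$ and the law of $s-Ds+\sqrt\tau\zeta$ is $o(\Delta)$ as $r\to0$.*

**Lemma 2.** *Let $X\in\mathbb R^m$ be independent of $\zeta$, with finite second moment and finite differential entropy $\mathsf h(X)$. For every $u>0$,*
$$W_2(X,X+\sqrt u\zeta)^2\le mu\,\tanh\frac{\mathsf h(X+\sqrt u\zeta)-\mathsf h(X)}{2m}.$$

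Equality holds for isotropic Gaussian $X$. Replacing $\tanh x$ by $x$ gives the standard energy estimate for the heat flow [17,18].

**Lemma 3.** *Fix $0<\varepsilon<1/4$. For small $r$, every $f\in C^\gamma(L)$ and every $u\in[(1-\varepsilon)\tau,\tau]$,*
$$\mu\{s\in\mathcal T_N:|Q_\tau f(s)-f(s)|>L((1+2\varepsilon)\Delta)^\gamma\}\le2e^{-(1+\varepsilon)\ell},\tag{6}$$
$$\mu\{s\in\mathcal T_N:|Q_\tau f(s)-Q_uf(s)|>L(2\sqrt\varepsilon\,\Delta)^\gamma\}\le2e^{-3\ell}.\tag{7}$$

**Proof of Theorem 1.** Fix $\varepsilon$ and put $r_j=(1-\varepsilon/4)^j$. An index $j$ refers to the radius $r_j$. Apply (6) at $r_j$, and apply (7) at every multiple $u$ of $\tau_j/N_j$ in $[(1-\varepsilon)\tau_j,\tau_j]$. Since $e^{\ell_j}\asymp j$ and $N_j=O(j)$, the exceptional sets at step $j$ have total measure $O(j^{-1-\varepsilon})$. By the Borel–Cantelli lemma, almost every $s$ lies in $\mathcal T_{N_j}$ and avoids them for all large $j$.

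Let $r\in[r_{j+1},r_j]$. By (3), one of these values $u$ satisfies $|u-\tau(r)|\le\tau_j/N_j$. Compare the Gaussian law of Lemma 1 at radius $r$ with the law of $s-D_js+\sqrt u\,\zeta_j$. There are three differences.

- The values of $m$ differ by $O(1)$. By (4), the coordinates between them contribute $O(\sqrt{\tau_j})$ to $W_2$.
- Changing the noise variance contributes at most $\sqrt{N_j|u-\tau(r)|}\le\sqrt{\tau_j}$.
- Each $b_k$ changes by at most $\varepsilon b_k(r_j)$. By (2) and (4), this contributes at most $C\varepsilon\Delta_j$.

Since $\sqrt{\tau_j}=o(\Delta_j)$, Lemma 1 and (7) give, for large $j$,
$$\sup_{r\in[r_{j+1},r_j]}\big|B_sf(r)-\big(Q^{(j)}_{\tau_j}f(s)-f(s)\big)\big|\le CL(\sqrt\varepsilon\,\Delta_j)^\gamma,\tag{8}$$
with $C$ independent of $\varepsilon$. Combine (8) with (6) and (3), and let $\varepsilon\to0$ along a sequence. This proves the first assertion. Two radii whose ratio tends to one eventually lie in the same interval or in adjacent intervals, so (8) also gives (5). ∎

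### 3.4. The Lower Bound

**Theorem 2.** *Assume (A1) and (A2), and let $0<\gamma<1$. There is a bounded $f\in C^\gamma(L)$ such that, for $\mu$-almost every $s$,*
$$\limsup_{r\to0}\frac{B_sf(r)}{\Delta(r)^\gamma}=L,\qquad \liminf_{r\to0}\frac{B_sf(r)}{\Delta(r)^\gamma}=-L.$$

From now on, $r_j=(j!)^{-A}$ with $A=1+2/(1-\gamma)$. Then $\ell_j\sim\log j$ and $N_j=O(j\log j)$. The next lemma supplies one function for each radius.

**Lemma 4.** *For large $j$ there are numbers $\delta_j\le r_j$ with $\delta_j\sim\Delta_j$, numbers $\eta_j\to0$, and random functions $f_j:\mathcal H\to[0,\delta_j^\gamma]$ with Lipschitz constant at most $\delta_j^{\gamma-1}$, such that for every $s\in\mathcal T_{N_j}$,*
$$\Pr\{B_sf_j(r_j)\le-(1-\eta_j)\delta_j^\gamma\}\ge\frac1{12\,j\log j}.\tag{9}$$

**Proof of Theorem 2.** Take the $f_j$ independent. For each $s\in\bigcup_N\mathcal T_N$, the second Borel–Cantelli lemma shows that, with probability one, the event in (9) occurs for infinitely many even $j$ and infinitely many odd $j$. By Fubini's theorem we can fix a realization for which this holds at almost every $s$.

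By (2), $\delta_j\ge r_j/j$ for large $j$, so $\delta_j/\delta_{j-1}\le j^{1-A}$. Put $\omega(x)=\min(x^{1-\gamma},x^{-\gamma})$. Restrict all indices to be at least $j_0$, where $j_0$ is so large that
$$\kappa_j:=\sum_{i\ne j}\omega(\delta_j/\delta_i)<1\quad\text{for all }j.$$
The ratio bound makes this possible and also gives $\kappa_j\to0$. Define the bounded function
$$f=L\sum_j(-1)^j(1-\kappa_j)f_j.$$

If $\|x-y\|=d$, then
$$\frac{|f(x)-f(y)|}{Ld^\gamma}\le\sum_i(1-\kappa_i)\,\omega(d/\delta_i).$$
The right side is at most one at each $d=\delta_j$. It is convex in $\log d$ between consecutive such points, and it decreases for $d\ge\delta_{j_0}$. Hence $f\in C^\gamma(L)$.

At radius $r_j$, the terms with $i\ne j$ contribute to the bias at most $L$ times
$$\sum_{i>j}\delta_i^\gamma+r_j\sum_{i<j}\delta_i^{\gamma-1}\le o(\delta_j^\gamma)+Cj\,\delta_j^\gamma\,j^{-(A-1)(1-\gamma)}=o(\delta_j^\gamma).$$
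Along the indices at which the event in (9) occurs, we therefore have
$$B_sf(r_j)=(-1)^{j+1}(L+o(1))\Delta_j^\gamma.$$
Theorem 1 gives the opposite inequalities. ∎

### 3.5. The Almost Sure Error of the Estimator

We write $X_n=o_{a.co.}(a_n)$ if $\sum_n\mathbb P(|X_n|>\varepsilon a_n)<\infty$ for every $\varepsilon>0$, and $X_n=O_{a.co.}(a_n)$ if this holds for some $\varepsilon$.

**Theorem 3.** *Assume (A1) and (A2). Each statement below holds for every $s$ outside a $\mu$-null set that does not depend on the bandwidths.*

*(i) Under (A3)–(A5), with $f(x)=\lambda^x(t)$,*
$$\widehat\lambda^s(t)-\lambda^s(t)=B_sf(\theta_K)+o_{a.co.}(\Delta(\theta_K)^\gamma).$$
*Consequently, almost surely,*
$$\mathcal R_s:=\limsup_{n\to\infty}\frac{|\widehat\lambda^s(t)-\lambda^s(t)|}{\Delta(\theta_K)^\gamma}\le L.$$

*(ii) If $\gamma<1$, there is a conditional law satisfying (A3) for which $\mathcal R_s=L$ almost surely, whenever (A4) and (A5) hold and $\theta_{K,n+1}/\theta_{K,n}\to1$.*

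*(iii) For that law and independent observations, $\mathcal R_s\ge L$ almost surely for all nonrandom bandwidths such that*
$$\theta_K\to0,\qquad\theta_H\to0,\qquad \theta_{K,n+1}/\theta_{K,n}\to1,\qquad n\theta_H\mathbb EK_1^2\to\infty.\tag{10}$$

**Lemma 5.** *Under (A1)–(A5), the sums*
$$\frac1{n\theta_H\mathbb EK_1}\sum_{i\le n}K_iH_i'\qquad\text{and}\qquad\frac1{n\mathbb EK_1}\sum_{i\le n}K_i(1-H_i)$$
*differ from their means by $O_{a.co.}\big(\sqrt{\log^3n/(n\theta_H\mathbb EK_1)}\big)$.*

**Proof of Theorem 3.** Let $\lambda_n^*$ be the ratio of the two means in Lemma 5, and put
$$\tilde g(x)=\int H'(u)g^x(t-\theta_Hu)\,du,\qquad \tilde G(x)=\int H'(u)\big(1-G^x(t-\theta_Hu)\big)\,du.$$
Then $\lambda_n^*=\int\tilde g\,d\mu_{s,\theta_K}\big/\int\tilde G\,d\mu_{s,\theta_K}$. By (A3), $\tilde g$ and $\tilde G$ are uniformly within $O(\theta_H^{\gamma'})$ of $f(x)(1-G^x(t))$ and $1-G^x(t)$. On the ball of radius $\theta_K$, both $f(x)$ and $G^x(t)$ oscillate by $O(\theta_K^\gamma)$. Hence
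$$\lambda_n^*-\lambda^s(t)=B_sf(\theta_K)+O(\theta_K^{2\gamma})+O(\theta_H^{\gamma'}).\tag{11}$$
Both remainders are $o(\Delta(\theta_K)^\gamma)$, by (2) and (A5). The second mean in Lemma 5 tends to $1-G^s(t)>0$. Lemma 5 and Theorem 1 now give (i).

For (ii), add a constant to the function of Theorem 2 so that $f\ge1$. Choose a smooth nondecreasing $\Gamma$ that vanishes on $(-\infty,t-2]$ and has derivative one on $[t-1,\infty)$. Set
$$1-G^x(u)=\exp(-f(x)\Gamma(u)).$$
This law satisfies (A3), and $\lambda^x(t)=f(x)$. Given a sequence of radii tending to zero, the first bandwidth below each radius is asymptotic to that radius. By Theorem 2, (3) and (5), there is therefore a nonrandom subsequence along which $B_sf(\theta_K)/\Delta(\theta_K)^\gamma\to L$. Together with (i), this proves (ii).

In this model $\tilde g=f\tilde G$ exactly when $\theta_H\le1$, and $\tilde G$ is uniformly $\gamma$-Hölder and bounded below. So (11) holds without its last term. The independent variables
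$$U_i=K_i\big(H_i'-\theta_H\lambda_n^*(1-H_i)\big)$$
are centred and uniformly bounded, with variance at least $c\theta_H\mathbb EK_1^2$. Under (10), Lindeberg's theorem gives $\mathbb P(\sum_iU_i>0)\to1/2$. On this event the denominator of the estimator is positive, because $H_i'>0$ implies $H_i<1$, and $\widehat\lambda^s(t)>\lambda_n^*$.

With probability at least $1/2$, this event occurs infinitely often along the subsequence above. The Hewitt–Savage law makes that probability one, which proves (iii). ∎

## 4. Application to Explicit Rates

The following table gives $\Delta$ for three families satisfying (A1).

| $v_k$ | Equivalent of $N(r)$ | Equivalent of $\Delta(r)^2/r^2$ |
|---|---|---|
| $\exp(-ck^\beta)$, $\beta\ge1$ | $\big(\frac2c\log\frac1r\big)^{1/\beta}$ | $\frac12\big(\frac2c\log\frac1r\big)^{-1/\beta}\log\log\frac1r$ |
| $\exp(-e^{ck})$ | $\frac1c\log\log\frac1r$ | $\tanh(c/2)$ |
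| $\exp(-e^{k^2})$ | $\big(\log\log\frac1r\big)^{1/2}$ | $1$ |

### 4.1. When the Classical Order Can Be Improved

**Corollary 1.** *Assume (A1) and (A2), and let $0<\gamma<1$. Every $\gamma$-Hölder function has bias $o(r^\gamma)$ at almost every curve if and only if $\log\log(1/v_k)=o(k)$.*

**Proof.** We first show that the condition is equivalent to $\ell/N\to0$. It implies this because $r^2>v_{N+1}$. Conversely, take $r^2=2\max_{i\ge k}iv_i\le Ckv_k\le C\sqrt{v_k}$. Then $N(r)<k$ and $\ell(r)\ge\log\log(1/v_k)-C$.

If $\ell/N\to0$, apply Theorem 1. Otherwise $\ell(r)\ge cN(r)$ for arbitrarily small $r$. For such an $r$, let $i$ be the last index with $r_i\ge r$. When $r$ is small, every $j\in[\sqrt i,i]$ satisfies $\ell_j\ge cN_j/3$. The sum of $1/(j\log j)$ over this range tends to $\log2$.

The series therefore diverges over $\mathcal J=\{j:\ell_j\ge cN_j/3\}$. In the proof of Theorem 2 we may then also require the event in (9) to occur infinitely often in $\mathcal J$. Since $\Delta_j\asymp r_j$ on $\mathcal J$, the resulting bias is not $o(r^\gamma)$ at almost any curve. ∎

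### 4.2. The Best Rate for Exponential Eigenvalues

**Corollary 2.** *Let $v_k=e^{-ck}$, and assume (A1)–(A4). Define $\varrho_n$ by $\phi_s(\varrho_n)=1/n$, and put*
$$a_n=\varrho_n^\gamma\Big(\frac{\log\log(1/\varrho_n)}{\log(1/\varrho_n)}\Big)^{\gamma/2}.$$
*For almost every $s$, some bandwidths give $\widehat\lambda^s(t)-\lambda^s(t)=O_{a.co.}(a_n)$. If $\gamma<1$, then in the setting of Theorem 3(iii), all bandwidths satisfying (10) give $\limsup_n|\widehat\lambda^s(t)-\lambda^s(t)|/a_n>0$ almost surely.*

**Proof.** Condition (10) forces $\theta_K\ge\varrho_n$ eventually. The lower bound then follows from Theorem 3(iii) and the table.

For the upper bound, the proof of Lemma 1 shows that the density of the first $M\sim N$ coordinates is constant on the ball of radius $r$, up to a factor $1+o(1)$. Dilating those coordinates about $s$ gives, for fixed $C_0>1$ and small $r$,
$$\phi_s(r)\ge\tfrac12C_0^M\phi_s(r/C_0).$$

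We also have $\phi_s(r)\ge\exp(-C\log^2(1/r))$. Indeed, take $k_r=\lceil C\log(1/r)\rceil$ with $C$ large. Each of the first $k_r$ coordinates of $S_1-s$ is smaller than $r/(2\sqrt{k_r})$ in absolute value with probability at least $r^2$. The remaining coordinates have norm below $r/2$ with probability at least $1/2$.

Now take $\theta_K=2C_0\varrho_n$ and $\theta_H=\theta_K^{2/\gamma'}$. Since $\mathbb EK_1\ge c'\phi_s(\theta_K/2)$, the two estimates give
$$n\mathbb EK_1\ge c'\varrho_n^{-c'\log C_0},\qquad \log n\le C\log^2(1/\varrho_n),$$
with $c'>0$ independent of $C_0$. Thus (A5) holds for large $C_0$, and Theorem 3(i) applies. ∎

## 5. Conclusion and Some Perspectives

Under (A1) and for $0<\gamma<1$, the exact worst-case envelope of the covariate bias at almost every curve is $L\Delta(\theta_K)^\gamma$. The gain over the classical order disappears at doubly exponential eigenvalue decay. The extremal model is Hölder in the covariate, yet its bias fails to be $O(\theta_K)$ at almost every curve. A bias term of the form stated in [1] therefore cannot follow from Hölder continuity alone.

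The lower bounds concern the kernel estimator, not arbitrary estimators. For $\gamma=1$ we have proved only the upper bounds. Non-Gaussian covariates and data-driven bandwidths are natural next questions.

## Appendix A

**Proof of Lemma 1.** Put $M=N-\lceil4p\log_2N\rceil$, so that $M<m$ for small $r$. Write $x-s=(y,z)$, where $y$ contains the first $M$ coordinates. By (1), for $s\in\mathcal T_N$,
$$\sum_{k\le M}\frac{r|s_k|+r^2}{v_k}=O(1/N).$$
The Gaussian density of $y$ is thus constant on $\|y\|\le r$, up to a factor $1+O(1/N)$.

Let $\mu_1$ be the probability measure obtained from $\mu_{s,r}$ by replacing this density and $K_0$ with constants. Let $\pi$ be the law of $z$ under $\mu$, and put $U=\|z\|^2/\tau$. Integration in polar coordinates shows that, under $\mu_1$, the law of $z$ is proportional to $(1-U/N)_+^{M/2+q}\,\pi(dz)$, and
$$y=r\sqrt{(1-U/N)V}\,\Theta.$$
Here $V$ has the $\mathrm{Beta}(M/2,q+1)$ law, $\Theta$ is uniform on the unit sphere, and $z,V,\Theta$ are independent.

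We have $1-\|x-s\|^2/r^2\le1-V$ and $\mathbb E(1-V)=O(1/N)$. Since $K_0$ is Lipschitz and positive, the total variation distance between $\mu_1$ and $\mu_{s,r}$ is $O(1/N)$. Both are carried by the ball, so their $W_1$ distance is $O(r/N)=o(\sqrt\tau)$.

Next let $\nu$ be the probability measure proportional to $e^{-U/2}\pi(dz)$. Under $\nu$ the coordinates are independent and normal, with means $-b_ks_k$ and variances $\tau(1-b_k)$. By (1) and (4),
$$\mathbb E_\nu U\le C\log N,\qquad \mathbb E_\nu U^2\le3(\mathbb E_\nu U)^2.$$
The law of $z$ under $\mu_1$ has density with respect to $\nu$ proportional to
$$\psi(U)=e^{U/2}(1-U/N)_+^{M/2+q}.$$
Expanding the logarithm gives, for $U\le\sqrt N$,
$$|\psi(U)-1|\le C(U^2+U\log N)/N.$$
The function $\psi$ is nonincreasing for $U\ge N-M-2q$, and this threshold is $O(\log N)$. Hence $\psi\le C$, and the last inequality holds for all $U$.

The two laws of $z$ are therefore at total variation distance $\epsilon_N=O(\log^2N/N)$, and $\mathbb E_{\mu_1}U\le C\log N$. A maximal coupling with $\tilde z\sim\nu$ satisfies
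$$\mathbb E\|z-\tilde z\|\le r\epsilon_N+(C\tau\epsilon_N\log N)^{1/2}=o(\sqrt\tau).$$
Take $\Theta$ independent of this coupling. Put $\tilde y=\sqrt\tau\,Y\Theta$, where $Y\ge0$ is independent of the rest and $Y^2$ is chi-square with $M$ degrees of freedom. Then
$$\mathbb E\|y-\tilde y\|\le r\,\mathbb E(U/N+1-V)+\sqrt\tau\,\mathbb E|Y-\sqrt N|\le C\sqrt\tau.$$

Finally, $(\tilde y,\tilde z)$ and $-Ds+\sqrt\tau\zeta$ both have independent normal coordinates. Coupling them coordinatewise bounds their squared $W_2$ distance by
$$\sum_{M<k\le m}(b_k^2s_k^2+\tau b_k)+\tau\sum_{k>m}(1-b_k)\le C\tau\big(2^{-(N-m)/p}\log N+N-m+1\big).$$
This is $o(\tau\log N)$, and (2) completes the proof. ∎

**Proof of Lemma 2.** Let $I(a)$ be the Fisher information of $X_a=X+\sqrt a\zeta$, and put $P(a)=\exp(2\mathsf h(X_a)/m)$. We use three published facts for $0<a<u$.

- De Bruijn's identity gives $P'/P=I/m>0$.
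- The function $P$ is concave (Costa [13]).
- The heat flow solves the continuity equation with a velocity field of $L^2$ norm $\sqrt I/2$. Hence $W_2(X_a,X_u)\le\frac12\int_a^u\sqrt I$ [18, Theorem 8.3.1].

Let $\sigma$ be the inverse function of $P$, and put $z_0=P(a)$ and $z_1=P(u)$. A change of variable gives
$$W_2(X_a,X_u)\le\frac{\sqrt m}2\int_{z_0}^{z_1}\sqrt{\sigma'(z)}\,z^{-1/2}\,dz.$$
The first factor in the integral is nondecreasing and the second is decreasing. Chebyshev's integral inequality, followed by the Cauchy–Schwarz inequality, gives
$$W_2(X_a,X_u)\le\sqrt m\,\frac{\sqrt{z_1}-\sqrt{z_0}}{z_1-z_0}\int_{z_0}^{z_1}\sqrt{\sigma'}\le\Big(mu\,\frac{\sqrt{z_1}-\sqrt{z_0}}{\sqrt{z_1}+\sqrt{z_0}}\Big)^{1/2}.$$
The last fraction equals $\tanh\big((\mathsf h(X_u)-\mathsf h(X_a))/(2m)\big)$. Use $\mathsf h(X_a)\ge\mathsf h(X)$ and let $a\to0$. ∎

**Proof of Lemma 3.** Let $\mathcal E\subset\mathcal T_N$ have measure $e^{-\Lambda}>0$, and let $X$ have law $\mu(\cdot\mid\mathcal E)$. Write $X=(X',X'')$, where $X'$ contains the first $m$ coordinates, and correspondingly $\mu=\mu'\otimes\mu''$.

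The relative entropy of $X$ with respect to $\mu$ is $\Lambda$. By the chain rule, $\Lambda=\Lambda'+\Lambda''$. Here $\Lambda''$ is the relative entropy of $X''$ with respect to $\mu''$, and $\Lambda'$ is the mean relative entropy of $X'$ given $X''$ with respect to $\mu'$.

Condition on $X''$. The law of $X'$ is then $\mu'$ conditioned on a set of positive measure, so Lemma 2 applies. Let $\varphi$ be the density of $\mu'$. Nonnegativity of relative entropy gives, conditionally,
$$\mathsf h(X'+\sqrt\tau\zeta)\le-\mathbb E\log\varphi(X'+\sqrt\tau\zeta)=-\mathbb E\log\varphi(X')+\sum_{k\le m}\frac\tau{2v_k}.$$
By (1), the last sum is at most one for small $r$. The conditional entropy gain $\mathsf h(X'+\sqrt\tau\zeta)-\mathsf h(X')$ therefore has mean at most $\Lambda'+1$.

The displacement $DX$ depends only on $X''$ and is orthogonal to the first $m$ coordinates. Apply Lemma 2 conditionally, then Jensen's inequality, and use $m\tanh(a/m)\le N\tanh(a/N)$ for $a\ge0$. This gives
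$$|\mathbb E(Q_\tau f-f)(X)|\le Lr^\gamma(\tanh x+y)^{\gamma/2},\qquad x=\frac{\Lambda'+1}{2N},\quad y=\frac{\mathbb E\|DX\|^2}{r^2}.\tag{12}$$
By (4), $y\le C\log N/N$.

Now apply the entropy inequality $\mathbb EF(X'')\le\Lambda''+\log\int e^F\,d\mu''$ to $F=2(1-\varepsilon)\|DX\|^2/\tau$. Since $w_k\le1/4$ and $\sum_kw_k\le C$,
$$2(1-\varepsilon)Ny\le\Lambda''-\frac12\sum_{k>m}\log\big(1-4(1-\varepsilon)w_k\big)\le\Lambda''+\frac C\varepsilon.$$
Thus $(1-\varepsilon)(x+y)\le(\Lambda+C/\varepsilon)/(2N)$. Concavity of $\tanh$ gives
$$\tanh(x+y)-\tanh x\ge y\big(1-\tanh^2(x+y)\big),$$
and so $\tanh x+y\le(1+y)\tanh(x+y)$. If $\Lambda\le(1+\varepsilon)\ell$, it follows that
$$r^2(\tanh x+y)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\Delta^2\le(1+2\varepsilon)^2\Delta^2.$$

Take for $\mathcal E$ the part of the set in (6) on which $Q_\tau f-f$ has a given sign. If its measure were at least $e^{-(1+\varepsilon)\ell}$, the last bound and (12) would contradict the definition of $\mathcal E$. This proves (6).

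For (7), apply Lemma 2 conditionally to $X'+\sqrt u\zeta$, with added variance $\tau-u\le\varepsilon\tau$. Its entropy gain is at most the gain bounded above. If $\Lambda\le3\ell$, then
$$|\mathbb E(Q_\tau f-Q_uf)(X)|\le L\Big(\varepsilon r^2\tanh\frac{3\ell+1}{2N}\Big)^{\gamma/2}\le L(2\sqrt\varepsilon\,\Delta)^\gamma.$$
The same argument for each sign proves (7). ∎

## Appendix B

**Proof of Lemma 4.** Write $N,m,\tau$ for the values at $r_j$. Define $0<a<R_0$ by
$$R_0^2-a^2=m\tau,\qquad (a/R_0)^m=1/j.$$
Then
$$(R_0-a)^2=m\tau\tanh\frac{\log j}{2m}\sim\Delta_j^2,\qquad a^2=\frac{m\tau}{j^{2/m}-1}\le m^2\tau.$$
Put $R=R_0-(\log N)^{1/4}\sqrt\tau$ and $\delta_j=R-a$. Then $\delta_j\le r_j$, and (2) gives $\delta_j\sim\Delta_j$.

Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^m$ whose mean count in a ball of radius $R$ is $1/\log j$. Writing $x'$ for the first $m$ coordinates of $x$, set
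$$f_j(x)=\delta_j^{\gamma-1}\min\big\{\delta_j,\ (R-\operatorname{dist}(x',\Pi))_+\big\}.$$
This function has the required range and Lipschitz constant, so it belongs to $C^\gamma(1)$.

Fix $s\in\mathcal T_N$ and consider the shell
$$\Sigma=\{z\in\mathbb R^m:(1-1/m)a\le\|z-s'\|\le a\}.$$
Its mean count lies between $1/(2j\log j)$ and one. With probability at least $1/(2ej\log j)$, it therefore contains exactly one point $z$ of $\Pi$. On this event $f_j(s)=\delta_j^\gamma$.

Put $Y=s'+\sqrt\tau\zeta$, with $\zeta$ independent of $\Pi$. For $z\in\Sigma$,
$$(\mathbb E_\zeta\|Y-z\|^2)^{1/2}=(\|s'-z\|^2+m\tau)^{1/2}\ge R_0-a/m\ge R_0-\sqrt\tau.$$
The Gaussian Poincaré inequality bounds the variance of $\|Y-z\|$ by $\tau$. Its mean is thus at least $R_0-2\sqrt\tau$, and Chebyshev's inequality gives
$$\mathbb P_\zeta(\|Y-z\|<R)\le C/\sqrt{\log N}.$$

The points of $\Pi$ outside $\Sigma$ are independent of those inside. The expectation over $\Pi$ of $\mathbb P_\zeta(\operatorname{dist}(Y,\Pi\setminus\Sigma)<R)$ is at most $1/\log j$. By Markov's inequality, this quantity is at most $2/\log j$ with probability at least $1/2$.

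Both events hold together with probability at least $1/(12j\log j)$. Since $f_j$ does not depend on the coordinates changed by $D$, they imply
$$Q_\tau f_j(s)-f_j(s)\le-\Big(1-\frac2{\log j}-\frac C{\sqrt{\log N}}\Big)\delta_j^\gamma.$$
Lemma 1 replaces the left side by $B_sf_j(r_j)$, with an error $o(\delta_j^\gamma)$ that is uniform in $s\in\mathcal T_N$ and in $\Pi$. ∎

**Proof of Lemma 5.** By (A5), both bandwidths eventually exceed $n^{-C}$. Conditioning on all but two coordinates shows that $\|S_1-s\|^2$ has a bounded density.

Multiply $K(u)$ by $\min\{1,n^3(1-u)_+\}$. The probability that this changes any of the $n$ summands is $O(n^{-2})$, and the mean of each summand changes by $O(n^{-3})$. Both changes are negligible. After centring and division by a constant, each sum becomes $\sum_iF(Z_i)$, where
$$|F|\le1,\qquad \mathrm{Lip}(F)\le n^C,\qquad \mathbb EF(Z_1)^2\le C\sigma^2.$$
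Here $\sigma^2=\theta_H\mathbb EK_1$ for the first sum and $\sigma^2=\mathbb EK_1$ for the second.

Put $k=\lceil\log n\rceil$ and $d=\lceil C_1\log^2n\rceil$, and divide the indices into residue classes modulo $d$. The $2k$-th power of the sum over one class expands into at most $n^{2k}$ monomials. Separating their distinct indices one at a time with (A4) changes each expectation by at most $Ck^4n^{2C}e^{-cd}$. For large $C_1$, the $2k$-th moment therefore differs by at most one from its value for independent observations.

Bernstein's inequality bounds the $L^{2k}$ norm of the independent sum by $C(\sigma\sqrt{kn/d}+k)$. Summing over the classes gives
$$\Big\|\sum_{i\le n}F(Z_i)\Big\|_{2k}\le C(\sigma\sqrt{kdn}+kd)\le C\sigma\sqrt{n\log^3n},$$
where the last step uses (A5). By Markov's inequality, the sum exceeds $e$ times this bound in absolute value with probability at most $e^{-2k}\le n^{-2}$. Dividing by $n\sigma^2$ proves the lemma. ∎
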